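# The multi-terminal vertex separator problem: Star trees and the approximation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a graph $G=(V\cup T,E)$ with a set $T$ of terminals and nonnegative weights on $V$. The multi-terminal vertex separator problem asks for a lightest subset of $V$ meeting every path between two terminals. It can be approximated within a factor 2, and under the Unique Games Conjecture no smaller constant is possible. We study when this factor can be improved on a class defined by finitely many forbidden induced subgraphs. Call a forest a *star tree forest* if each of its components has at most one vertex of degree at least three. If one of the forbidden graphs is a star tree forest, we give a deterministic polynomial-time $(2-\varepsilon)$-approximation algorithm, where $\varepsilon>0$ depends only on that graph. The algorithm rounds a relaxation made of terminal path, star tree and terminal cycle inequalities. If none of the forbidden graphs is a star tree forest, this relaxation has integrality gap 2 on the class and, under the Unique Games Conjecture, every constant ratio below 2 is NP-hard to achieve.

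*Keywords:* Vertex separator problem, node multiway cut, star tree inequality, integrality gap, forbidden induced subgraph

## 1. Introduction

Separating terminals by deleting edges can be approximated within a factor 3/2. Separating them by deleting vertices contains the vertex cover problem, and meets the same barrier at 2. Polyhedral studies of the vertex version have produced several families of strong valid inequalities, built on star trees, cliques and cycles. In this paper, we show that a few of these inequalities break the barrier on every class of graphs that excludes an induced star tree. We also show that, among the classes defined by finitely many forbidden induced subgraphs, forests of star trees are the only exclusions that help.

### The multi-terminal vertex separator problem

Let $G=(V\cup T,E)$ be a simple graph in which the set $T$ of *terminals* is stable, and let $w\in\mathbb{Q}_+^V$. A *separator* is a set $S\subseteq V$ that meets every path between two distinct terminals. The *multi-terminal vertex separator problem* (MTVSP), also called node multiway cut, is to find a separator of minimum weight. The number $k=|T|$ is part of the input.

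### Literature review

Garg, Vazirani and Yannakakis [9] obtain the ratio $2-2/k$ from the terminal path relaxation. They also reduce vertex cover to the MTVSP. By Khot and Regev [13], no constant ratio below 2 is therefore possible under the Unique Games Conjecture (UGC), unless P = NP.

Better ratios are known for special graphs. The edge version, which corresponds to line graphs, has ratio 3/2 by Călinescu, Karloff and Rabani [3], later improved in [12] and elsewhere. For hypergraphs with hyperedges of size at most $\Delta$, Chekuri and Ene [4] obtain the ratio $1+\frac12+\dots+\frac1\Delta$, which is below 2 for $\Delta\le3$. The problem is polynomial in chordal graphs [8] and in graphs without asteroidal triples [11]. It is NP-hard in graphs with no stable set of size four [16].

On the polyhedral side, Jost and Naves [11] characterize the instances whose terminal path system is totally dual integral. Cornaz et al. [5] introduce the star tree, clique star and terminal cycle inequalities, among others. Magnouche, Mahjoub and Martin [15] prove that the first two families give totally dual integral descriptions in star trees and in clique stars, respectively. They ask in which graphs the known families describe the polytope. Here we study an approximate form of that question.

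### Our contributions

A *star tree forest* is a forest in which each component has at most one vertex of degree at least three. A graph is *$H$-free* if none of its induced subgraphs is isomorphic to $H$. This condition always refers to the whole graph $G$, terminals included. The relaxation $R(G,T)$ is defined in Section 2.1.

**Theorem 1.1.** *For every star tree forest $H$ there are a constant $\varepsilon>0$ and a deterministic polynomial-time algorithm with the following property. For every instance in which $G$ is $H$-free, it returns a separator of weight at most*
$$(2-\varepsilon)\min\{w^\top x: x\in R(G,T)\}.$$

The constant $\varepsilon$ does not depend on $k$. The theorem applies, for instance, to claw-free graphs, unit disk graphs, graphs of bounded degree and graphs without long induced paths. We know of no earlier constant ratio below 2 for claw-free graphs, or for graphs excluding an arbitrary fixed induced path.

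The hypothesis on $H$ cannot be weakened.

**Theorem 1.2.** *Let $\mathcal H$ be a finite set of graphs containing no star tree forest, and let $\mathcal C$ be the class of graphs that are $H$-free for all $H\in\mathcal H$. Then the integrality gap of $R(G,T)$ over $\mathcal C$ is 2. Assuming UGC, it is NP-hard to approximate the MTVSP on $\mathcal C$ within any constant less than 2. Both statements hold for unit weights.*

The two theorems together give a dichotomy for all classes defined by finitely many forbidden induced subgraphs. It is unconditional for the integrality gap, and conditional on UGC for approximability. The constant $\varepsilon$ is very small in general. For induced stars and induced paths we give explicit values in Corollary 4.1.1.

The proof of Theorem 1.1 has two parts. First, the star tree inequalities give a gain over the factor 2 on all vertices except those of value near 1/2 that lie very close to a terminal. Second, a constant fraction of the weight of these exceptional vertices can be left out of the separator.

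Several earlier ideas are used. The rounding combines the ball growing of [9], the random order of [3] and nonuniform radii as in [12]. Excluding short odd cycles and then finding a large stable set is a classical approach to vertex cover [2]. Section 3 uses the path argument of Gyárfás [10], and follows Scott [17] in treating separately balls of bounded radius and the global structure. Scott's theorem itself does not suffice here. Edges between vertices attached to the same terminal are irrelevant to the separator, yet they destroy induced subgraphs. A related difficulty is studied for rainbow paths in [18].

### Organization of the paper

Section 2 presents the relaxation and reduces its rounding to a stable set problem in a conflict graph. Section 3 solves this stable set problem. Section 4 proves the two theorems, and Section 5 concludes.

### Notations and definitions

We denote by $S_{r,\ell}$ the tree consisting of a root and $r$ branches, each with $\ell$ vertices besides the root. Every star tree forest is an induced subgraph of $sS_{r,\ell}$, the disjoint union of $s$ copies of $S_{r,\ell}$, for some $s\ge1$, $r\ge3$ and $\ell\geq1$. Every subdivision of a star tree forest $H$ contains $H$ as an induced subgraph, as one sees by shortening branches.

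Let $x\in\mathbb{R}_+^V$. The *weight* of a path is the sum of $x$ over its internal vertices. For distinct $u,v\in V\cup T$, let $d_x(u,v)$ be the least weight of a $u$–$v$ path whose internal vertices are in $V$, and $+\infty$ if there is no such path. For distinct $u,z,v$ with $z\in V$,
$$d_x(u,v)\le d_x(u,z)+x(z)+d_x(z,v).$$
We omit the subscript when the vector is $x$. Finally, $\alpha^+=\max\{\alpha,0\}$.

## 2. A linear relaxation and its rounding

### 2.1. Valid inequalities

Let $R(G,T)$ be the set of vectors $x\in[0,1]^V$ satisfying

$$d(t,t')\ge1,\tag{1}$$

$$d(t_1,v)+d(t_2,v)+d(t_3,v)+2x(v)\ge2,\tag{2}$$

$$\sum_{i=1}^q\big(d(t_i,v_i)+x(v_i)+d(v_i,v_{i+1})\big)\ge\frac{q+1}{2}.\tag{3}$$

In (1) and (2), the terminals are distinct and $v\in V$. In (3), $q\in\{3,5\}$, indices are taken modulo $q$, the vertices $v_i\in V$ are distinct, and the terminals satisfy $t_i\ne t_{i+1}$.

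Each condition stands for a family of linear inequalities, one for each choice of paths. These are the terminal path inequalities, the star tree inequalities with three branches, and terminal cycle inequalities [5, 15], except that we allow the paths to overlap. The case $q=3$ includes the clique star inequalities with three branches. All of them can be separated by shortest path computations, so one can optimize over $R(G,T)$ in polynomial time.

**Lemma 2.1.1.** *The incidence vector of every separator belongs to $R(G,T)$.*

**Proof.** Condition (1) is the definition of a separator. In (2), either $v$ is in the separator, or at least two of the three paths meet it.

For (3), set $A_i=d(t_i,v_i)+x(v_i)$ and $D_i=d(v_i,v_{i+1})$. By (1),
$$A_i+D_i+A_{i+1}\ge1\qquad(i=1,\dots,q).\tag{4}$$
Summing gives $\sum_i(A_i+D_i)\ge q/2$. The left-hand side is an integer or $+\infty$, and $q$ is odd. ■

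### 2.2. Growing balls around the terminals

Let $y\in\mathbb{R}_+^V$, let $\theta\ge0$, and let $\pi$ be an order on $T$. A terminal $t$ *reaches* $v\in V$ if $d_y(t,v)\le\theta$. We define a set $S(y,\theta,\pi)$ as follows. If $v$ is reached by some terminal, let $t$ be the first such terminal in $\pi$. If $d_y(t,v)+y(v)>\theta$, put $v$ in the set. Otherwise, give $v$ the label $t$.

**Lemma 2.2.1.** *Suppose that $d_y(t,t')\ge\beta$ for all distinct terminals $t,t'$.*

1. *If $\theta<\beta$, then $S(y,\theta,\pi)$ is a separator.*
2. *If $\theta<\beta/2$, then $v\in S(y,\theta,\pi)$ only if $a\le\theta<a+y(v)$, where $a=\min_t d_y(t,v)$.*

**Proof.** 1. A neighbor of a terminal $t$ is reached by $t$. It cannot have a label $t'\neq t$, since then $d_y(t',t)\le\theta$. So it is in the set or has label $t$.

If $u$ has label $t$, every neighbor $v\in V$ of $u$ is reached by $t$. Hence $v$ is in the set or has a label $t'$ that does not come after $t$. In the second case, $t'=t$ by symmetry. Thus a path that starts at $t$ and avoids the set carries the label $t$ on all its internal vertices, and cannot end at another terminal.

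2. If $\theta<a$, then $v$ is not reached. If $a+y(v)\le\theta$, every terminal other than a nearest one is at distance at least $\beta-\theta>\theta$ from $v$. So $v$ receives a label. ■

From now on, fix $x\in R(G,T)$ and let $a(v)=\min_t d(t,v)$. Choose $\pi$ uniformly at random. Independently, choose $\theta\in[0,2/3]$ with density $\frac35f$, where $f=3$ on $[0,1/3]$ and $f=2$ on $(1/3,2/3]$. Let $P(v)$ be the probability that $v\in S(x,\theta,\pi)$.

**Lemma 2.2.2.** *For all $v\in V$,*
$$P(v)\le\max\Big\{\frac{9x(v)}5,\ \frac{12x(v)-1}5\Big\}\qquad\text{and}\qquad P(v)\le1-\frac95\min\Big\{a(v),\frac13\Big\}.$$

**Proof.** Write $\xi=x(v)$, $a=a(v)$ and $b=a+\xi$. The vertex is not reached when $\theta<a$, which gives the second bound.

Let $d_1=a\le d_2\le d_3$ be the three smallest distances from terminals to $v$, a missing distance being $+\infty$. Set $s_j=(2/3-d_j)^+$ and $J=\frac53P(v)$. We must show that $J\le\max\{3\xi,\,4\xi-1/3\}$.

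The values $\theta\in[a,b)$ contribute at most $3\xi$ to $J$. If $b\ge2/3$, there is no other contribution. The same holds if $b\le1/3$, because $d_2\ge1-b$ by (1). So assume that $1/3<b<2/3$. The values in $[a,b)$ then contribute at most $2\xi+(1/3-a)^+$.

For $\theta\ge b$, a nearest terminal reaches $v$, and labels it if it comes first. So for $b\le\theta<d_3$, the conditional probability of selecting $v$ is at most 1/2, and it is zero unless $d_2\le\theta<d_2+\xi$. We distinguish two cases.

*Case 1: $s_3=0$.* The values $\theta\ge b$ contribute at most
$$\min\{\xi,s_2\}\le\min\{\xi,\,b-1/3\}=\xi-(1/3-a)^+.$$
Hence $J\le3\xi$.

*Case 2: $s_3>0$.* These values contribute at most $(s_2-s_3)+2s_3=s_2+s_3$. By (2), $s_1+s_2+s_3\le2\xi$. Therefore
$$J\le4\xi+(1/3-a)^+-(2/3-a).$$
The right-hand side equals $4\xi-1/3$ if $a\le1/3$. If $a>1/3$, it is less than $3\xi$, since $b<2/3$. ■

### 2.3. The conflict graph

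Set $\delta=1/100$. A vertex $v\in V$ is *heavy* if
$$|x(v)-1/2|\le\delta\qquad\text{and}\qquad a(v)\le2\delta.$$
Let $c(v)$ be a nearest terminal of a heavy vertex $v$. The heavy vertices with the same terminal form a *class*, which we identify with that terminal.

The *conflict graph* $F$ has the heavy vertices as its vertices. Two of them, $u$ and $v$, are adjacent if $c(u)\ne c(v)$ and $d(u,v)\le\delta$. Let $F^+$ be obtained from $F$ by making each class a clique. The added edges are called *class edges*.

**Lemma 2.3.1.**

1. *If $v$ is heavy and $t\ne c(v)$, then $d(t,v)>3\delta$.*
2. *If $z\in V$ and $x(z)\le\delta$, the heavy vertices $u$ with $d(z,u)\le\delta$ belong to at most two classes.*
3. *The graph $F$ has no cycle of length 3 or 5.*

**Proof.** 1. By (1), $d(t,v)\ge1-(1/2+\delta)-2\delta>3\delta$.

2. Each such $u$ gives $d(c(u),z)\le1/2+4\delta$. With three classes, the left-hand side of (2) at $z$ would be at most $3/2+14\delta<2$.

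3. A cycle of length $q\in\{3,5\}$ would make the left-hand side of (3) at most $q/2+4q\delta<(q+1)/2$. ■

The next lemma transfers the hypothesis on $G$ to the conflict graph.

**Lemma 2.3.2.** *If $A$ induces a forest in $F^+$, then $G$ has an induced subgraph that is a subdivision of this forest. In particular, if $H$ is a star tree forest and $G$ is $H$-free, then $F^+$ is $H$-free.*

**Proof.** For each edge $e=uv$ of the forest, choose an induced $u$–$v$ path $P_e$ of $G$ as follows.

- If $e\in E(F)$, take a path of weight at most $\delta$ with internal vertices in $V$.
- If $e$ is a class edge with terminal $t$, take paths of weight at most $2\delta$ from $t$ to $u$ and from $t$ to $v$. Let $P_e$ be an induced $u$–$v$ path within their vertex sets.

No internal vertex of these paths is heavy. Two vertices of $A$ that are nonadjacent in $F^+$ are nonadjacent in $G$. It remains to show that an internal vertex $z$ of $P_e$ has no neighbor in $A\setminus e$, and is neither equal nor adjacent to an internal vertex of another path $P_{e'}$.

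*Case 1: $e$ is a class edge with terminal $t$.* Every vertex $z'\in V$ equal or adjacent to $z$ satisfies $d(t,z')\le2\delta$. By Lemma 2.3.1(1), a neighbor of $z$ in $A$ has class $t$. The forest has at most two vertices of this class, so the neighbor is an end of $e$.

Suppose that $z$ is equal or adjacent to an internal vertex of $P_{e'}$. If $e'\in E(F)$, one end $u'$ of $e'$ has a class other than $t$, and $d(t,u')\le3\delta$. This contradicts Lemma 2.3.1(1). If $e'$ is a class edge, its terminal $t'$ differs from $t$, and $d(t,t')\le4\delta$. This contradicts (1).

*Case 2: $e=uv\in E(F)$.* Suppose that $z$ has a neighbor $u'\in A\setminus e$. By Lemma 2.3.1(2), we may assume that $c(u')=c(u)$. Since $d(u',v)\le\delta$, the vertices $u,u',v$ form a triangle of $F^+$, a contradiction.

Now suppose that $z$ is equal or adjacent to an internal vertex of $P_{e'}$. By Case 1, $e'\in E(F)$. By Lemma 2.3.1(2), $e$ and $e'$ join the same two classes. Their three or four ends then span a cycle of $F^+$, again a contradiction. ■

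**Theorem 2.3.1.** *Let $0<p\le 1$, and let $I$ be a stable set of $F$ with $w(I)\ge p\,w(V(F))$. Given $x$ and $I$, one can find in polynomial time a separator of weight at most $(2-p/50000)\,w^\top x$.*

**Proof.** Let $x'$ be obtained from $x$ by setting the coordinates in $I$ to zero.

**Claim 1.** *For distinct terminals $t,t'$, we have $d_{x'}(t,t')\ge\delta$.*

**Proof of Claim 1.** Suppose that some $t$–$t'$ path has $x'$-weight less than $\delta$. By (1), it meets $I$. By Lemma 2.3.1(1), its first vertex in $I$ has class $t$ and its last one has class $t'$. So two successive vertices of $I$ on the path have different classes and are at distance less than $\delta$. They are adjacent in $F$, a contradiction. ◊

Consider $S(x',\theta',\pi)$ with $\theta'$ uniform in $[0,\delta/2)$. By Lemma 2.2.1, it is a separator that avoids $I$ and contains each vertex $v$ with probability at most $2x(v)/\delta$. Set $\lambda=\delta^2/5=1/50000$. Choose this separator with probability $\lambda$, and the separator of Lemma 2.2.2 with probability $1-\lambda$.

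**Claim 2.** *If $v$ is not heavy, then $P(v)\le(2-4\delta/5)\,x(v)$.*

**Proof of Claim 2.** Write $\xi=x(v)$. If $\xi<1/2-\delta$, apply the first bound of Lemma 2.2.2, noting that $(12\xi-1)/5\le2\xi-2\delta/5$. If $\xi>1/2+\delta$, then $P(v)\le1\le2\xi-2\delta$. Otherwise $a(v)>2\delta$, and the second bound gives $P(v)\le1-18\delta/5\le2\xi-8\delta/5$. Each estimate implies the claim. ◊

A vertex that is not heavy is thus selected with probability at most
$$\Big(2-\frac{4\delta}5+\frac{2\lambda}\delta\Big)x(v)=\Big(2-\frac{2\delta}5\Big)x(v)\le(2-\lambda p)\,x(v).$$

For a heavy vertex, we have $(1-\lambda)P(v)+\lambda\le2x(v)$. This is clear if $x(v)\ge1/2$. If $x(v)<1/2$, it follows from $P(v)\le2x(v)-(1-2x(v))/5$ and $\lambda\le1/6$. The expected weight of the selected heavy vertices is therefore at most
$$\sum_{v\in V(F)}2w(v)x(v)-\lambda w(I)\le(2-\lambda p)\sum_{v\in V(F)}w(v)x(v).$$

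Hence the expected weight of the separator is at most $(2-\lambda p)\,w^\top x$.

Only polynomially many values of $\theta$ and $\theta'$ give different outcomes, and we try them all. Given the radius and an initial segment of $\pi$, the probability of selecting a vertex is 0, 1, or a ratio of two numbers of terminals. So $\pi$ can be chosen by the method of conditional expectations. ■

## 3. Stable sets in conflict graphs

In this section, $F$ is any graph without cycles of length 3 or 5, whose vertices have nonnegative weights $w$ and are partitioned into stable sets called classes. As before, $c(v)$ is the class of $v$, and $F^+$ is obtained by making each class a clique.

For $X\subseteq V(F)$, we write $\chi(X)$ for the chromatic number of $F[X]$. Whenever we prove an upper bound on $\chi(X)$, the proof also produces a corresponding coloring in polynomial time.

**Theorem 3.0.1.** *For every star tree forest $H$ there is $p>0$ such that, if $F^+$ is $H$-free, a stable set of $F$ of weight at least $p\,w(V(F))$ can be found in polynomial time.*

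### 3.1. Structural properties

The closed neighborhood of a vertex $v$ in $F^+$ is the union of its class and its neighborhood in $F$, and both are stable in $F$. So it has $\chi\le2$. The set of vertices at distance at most 2 from $v$ in $F$ also has $\chi\le2$, since $F$ has no cycle of length 3 or 5.

The first lemma is Gyárfás's argument [10].

**Lemma 3.1.1.** *Let $X$ induce a connected subgraph of $F^+$, let $u\notin X$ have a neighbor in $X$ in $F^+$, and let $\ell\ge1$. Then $F^+$ has an induced path $u,z_1,\dots,z_\ell$ with all $z_i\in X$, or $\chi(X)\le2\ell$.*

**Proof.** We use induction on $\ell$. For $\ell=1$, the path exists. For $\ell>1$, let $N$ be the set of neighbors of $u$ in $X$, taken in $F^+$. Each component $X'$ of $F^+[X\setminus N]$ has a neighbor $u'\in N$. Apply the induction hypothesis to $X'$ and $u'$. If it gives a path, prepend $u$. If it gives no path for any component, then $\chi(X)\le\chi(N)+2(\ell-1)\le2\ell$. ■

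The second lemma is a standard sampling argument. A similar one bounds the fractional chromatic number by the local chromatic number [14].

**Lemma 3.1.2.** *Suppose that $V(F)$ is partitioned into groups, and each vertex has a list of at most $m$ groups other than its own. One can find in polynomial time a set $W$ with*
$$w(W)\ge\frac{w(V(F))}{3(m+1)}$$
*such that no group on the list of a vertex of $W$ meets $W$.*

**Proof.** Choose each group independently with probability $1/(m+1)$. Keep a vertex if its group is chosen and no group on its list is chosen. This happens with probability at least $1/(e(m+1))$. Conditional expectations make the choice deterministic. ■

### 3.2. Balls of bounded radius

In this subsection and the next, we assume that $F^+$ is $S_{r,\ell}$-free, with $r\ge3$. All constants may depend on $r$ and $\ell$.

Let $K$ be a set of classes. A path of $F^+$ *avoids* $K$ if none of its vertices, except possibly the first, belongs to a class of $K$. Let $B(v,\rho,K)$ be the set of last vertices of the paths of length between 1 and $\rho$ that start at $v$ and avoid $K$.

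**Lemma 3.2.1.** *For every $\rho\ge1$ there are constants $m_\rho$ and $\tau_\rho$ with the following property. For each vertex $v$, one can find a set $K_\rho(v)$ of at most $m_\rho$ classes, containing $c(v)$, such that*
$$\chi\big(B(v,\rho,K_\rho(v))\big)\le\tau_\rho.$$

**Proof.** For $\rho=1$, take $K_1(v)=\{c(v)\}$ and $m_1=\tau_1=1$.

Let $\rho\ge2$. Write $K'(y)=K_{\rho-1}(y)$ and $B'(y)=B(y,\rho-1,K'(y))$. We construct, one at a time, induced paths of $F^+$ starting at $v$, which we call *legs*.

Let $Y$ consist of $v$ and all vertices of the legs found so far. Set $K=\bigcup_{y\in Y}K'(y)$. Let $X$ be obtained from $B(v,\rho,K)$ by removing

- the sets $B'(y)$, for all $y\in Y$, and
- the vertices at distance at most 2 from $v$ in $F$.

For each component $X_0$ of $F^+[X]$, take a path of length at most $\rho$ from $v$ to $X_0$ that avoids $K$. Since $X$ is disjoint from $B'(v)$ and $K\supseteq K'(v)$, this path has length exactly $\rho$ and is induced. Write $y_0=v,y_1,\dots,y_{\rho-1}$ for its vertices other than the last. For the same reason, $y_{\rho-1}\notin X$, and none of $y_0,\dots,y_{\rho-2}$ has a neighbor in $X$.

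Apply Lemma 3.1.1 to $X_0$ and $y_{\rho-1}$. If it gives a path for some component, we obtain a new leg
$$y_0,y_1,\dots,y_{\rho+\ell-1}.$$
This leg is induced, avoids $K$, and has $y_i\in X$ for all $i\ge\rho$. We then repeat the construction.

If no component gives a path, we stop and set $K_\rho(v)=K$. In that case,
$$|K|\le|Y|\,m_{\rho-1}\qquad\text{and}\qquad\chi(B(v,\rho,K))\le|Y|\,\tau_{\rho-1}+2+2\ell.$$
So it suffices to bound the number of legs by a constant.

Apart from $v$, two legs use disjoint sets of classes, none of which is $c(v)$. Hence all edges between two legs belong to $F$, and so does the first edge of each leg.

**Claim 1.** *Let $(y_i)$ be a leg and let $(y'_j)$ be an earlier leg. If $y_iy'_j$ is an edge with $i,j\ge1$, then $i=1$ and $j=2$.*

**Proof of Claim 1.** The later leg avoids $K'(y'_j)$. If $i\ge\rho$, then $y_i\in B'(y'_j)$. If $2\le i<\rho$, the path $y'_j,y_i,\dots,y_\rho$ shows that $y_\rho\in B'(y'_j)$. Both conclusions contradict the definition of $X$ for the later leg. Thus $i=1$.

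If $j=1$, then $v,y_1,y'_1$ form a triangle of $F$. If $j\ge\rho$, then $y'_j$ is at distance at most 2 from $v$ in $F$, which was excluded. If $3\le j<\rho$, the path $v,y_1,y'_j,\dots,y'_\rho$ has length at most $\rho-1$ and avoids $K'(v)$. Then $y'_\rho\in B'(v)$, which was also excluded. ◊

Suppose that the number of legs reaches the two-color Ramsey number for cliques of size $r+1$. Then there are $r+1$ legs such that the edge of Claim 1 is present for no pair of them, or for every pair.

In the first case, they contain an induced $S_{r,\ell}$ with root $v$. In the second case, take as root the vertex $y_1$ of the last of these legs. Take as branches the other $r$ legs from position 2 onwards. Each branch has $\rho+\ell-2\ge\ell$ vertices, and by Claim 1 we again obtain an induced $S_{r,\ell}$. Both cases contradict the hypothesis. ■

### 3.3. Decomposition into cells

Set $\rho=4\ell+2$. Apply Lemma 3.1.2 with the classes as groups and $K_\rho(v)\setminus\{c(v)\}$ as the list of $v$. Let $W$ be the resulting set. It has the following property:

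$(*)$ Let a path of $F^+[W]$ of length between 1 and $\rho$ start at $v$ and not return to the class $c(v)$. Then its last vertex lies in $B(v,\rho,K_\rho(v))$.

Let $Q$ be the graph whose vertices are the classes meeting $W$, two classes being adjacent if an edge of $F[W]$ joins them. A path of $Q$ lifts to a path of $F^+[W]$ by inserting class edges where needed.

Choose a maximal set of vertices of $Q$ at pairwise distances greater than $2\ell$, and call them *centers*. Assign each class to a nearest center, breaking ties by a fixed order on the centers. The vertices of $W$ in the classes assigned to one center form a *cell*.

Every class is at distance at most $2\ell$ from its center. All classes on a shortest path from a class to its center are assigned to that same center.

**Lemma 3.3.1.** *Every cell has $\chi\le2\tau_\rho+2$.*

**Proof.** Let $\gamma$ be its center. If $\gamma$ is isolated in $Q$, the cell is stable. Otherwise, choose an edge $vv'$ of $F[W]$ with $c(v)=\gamma$, and set $\gamma'=c(v')$.

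Let $u$ be a vertex of the cell outside the classes $\gamma$ and $\gamma'$. A shortest path of $Q$ from $\{\gamma,\gamma'\}$ to $c(u)$ has length at most $2\ell$, and meets $\{\gamma,\gamma'\}$ only at its start.

If it starts at $\gamma$, it lifts to a path from $v$ to $u$ of length at most $4\ell+1$. Prepending $v'$ and using $(*)$ gives $u\in B(v',\rho,K_\rho(v'))$. If it starts at $\gamma'$, we get $u\in B(v,\rho,K_\rho(v))$ in the same way. So the cell is covered by these two balls and two classes. ■

**Lemma 3.3.2.** *There is a constant $m'$ such that each $v\in W$ has neighbors, in $F[W]$, in at most $m'$ cells other than its own.*

**Proof.** We start with an observation.

**Claim 1.** *Let $z\in W$ have a neighbor, in $F[W]$, in another cell. If $c(z)$ is at distance at most $i$ from its center, then $i\ge\ell$.*

**Proof of Claim 1.** The class of the neighbor is at distance at most $i+1$ from the center of $z$, hence at distance at most $i+1$ from its own center. The two centers are thus at distance at most $2i+2$. This number must exceed $2\ell$. ◊

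Suppose that $v$ has neighbors in $M$ other cells, with $M$ large. In each of them, take a shortest path of $F^+$, inside the cell, from the center class to a neighbor of $v$. This path is induced, has length at most $4\ell+1$, and only its last vertex is adjacent to $v$. All edges between two such paths belong to $F$.

By the pigeonhole principle and Ramsey's theorem, if $M$ exceeds a constant, we can choose $r+1$ of these paths
$$z_{a,0},\dots,z_{a,h}\qquad(a=1,\dots,r+1)$$
of the same length $h$, such that the set
$$\Pi=\{(i,j): z_{a,i}z_{b,j}\text{ is an edge}\}$$
is the same for all $a<b$. Here $z_{a,0}$ lies in the center class. By Claim 1, $h\ge\ell$, and every number occurring in a pair of $\Pi$ is at least $\ell$.

If $\Pi=\emptyset$, the paths and $v$ contain an induced $S_{r,\ell}$.

Otherwise, let $i$ be the least number occurring in a pair of $\Pi$. We have $(i,i)\notin\Pi$, since $F$ has no triangle. By the minimality of $i$, there are then no edges between the segments $z_{a,0},\dots,z_{a,i}$ for different $a$. After reversing the order of the paths if necessary, we have $(i,j)\in\Pi$ for some $j>i$. For each $a\le r$, the vertex $z_{r+1,j}$ is adjacent to $z_{a,i}$ and to no other vertex of that segment. This again gives an induced $S_{r,\ell}$, a contradiction. ■

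**Proof of Theorem 3.0.1.** First suppose that $F^+$ is $S_{r,\ell}$-free. Construct $W$ and its cells as above. Apply Lemma 3.1.2 to $F[W]$, with the cells as groups. The list of a vertex consists of the other cells in which it has a neighbor, and Lemma 3.3.2 bounds its size.

In the resulting set $W'$, no edge of $F$ joins two different cells. So $\chi(W')\le2\tau_\rho+2$ by Lemma 3.3.1. The heaviest color class of $W'$ has weight at least
$$\frac{w(V(F))}{9(m_\rho+1)(m'+1)(2\tau_\rho+2)}.$$

In general, $F^+$ is $sS_{r,\ell}$-free for some $s,r,\ell$. As long as the remaining part of $F^+$ has an induced $S_{r,\ell}$, remove that copy together with all its neighbors. This happens at most $s-1$ times. The removed set $A$ satisfies $\chi(A)\le2s(r\ell+1)$, and $F^+-A=(F-A)^+$ is $S_{r,\ell}$-free.

If $A$ carries at least half the weight, take its heaviest color class. Otherwise, apply the first part of the proof to $F-A$. ■

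## 4. The approximation threshold

### 4.1. Algorithmic aspect

**Algorithm 1: Approximating the MTVSP in $H$-free graphs**

**Data:** An $H$-free graph $G=(V\cup T,E)$ and a weight vector $w$.
**Result:** A separator.

1. Find $x\in R(G,T)$ minimizing $w^\top x$.
2. Construct the conflict graph $F$.
3. Find a stable set $I$ of $F$ by Theorem 3.0.1.
4. Return the separator obtained from $x$ and $I$ by Theorem 2.3.1.

**Proof of Theorem 1.1.** By Lemma 2.3.1, $F$ has no cycle of length 3 or 5. By Lemma 2.3.2, $F^+$ is $H$-free. Theorem 3.0.1 therefore applies, with a constant $p$ depending only on $H$. Theorem 2.3.1 gives the result with $\varepsilon=p/50000$. By Lemma 2.1.1, this is also a $(2-\varepsilon)$-approximation. ■

For stars and paths, Step 3 is much simpler.

**Corollary 4.1.1.** *Let $r\ge3$. If $H$ is the star $K_{1,r}$ or the path on $r$ vertices, Theorem 1.1 holds with $\varepsilon=1/(150000\,r)$.*

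**Proof.** It suffices to achieve $p=1/(3r)$.

Suppose that $H=K_{1,r}$. Neighbors of a vertex in $F$ that lie in different classes are nonadjacent in $F^+$. So each vertex has neighbors in at most $r-1$ classes. Lemma 3.1.2, with these classes as lists, gives the required stable set.

Suppose that $H$ is a path. Remove one vertex $u$ from each component of $F^+$, and apply Lemma 3.1.1, with $\ell=r$, to $u$ and each resulting piece. This gives $\chi(V(F))\le2r+1\le3r$. ■

### 4.2. Classes that exclude no star tree forest

We combine the reduction of [9] with the subdivision argument of Alekseev [1].

**Proof of Theorem 1.2.** Let $h\ge1$ bound the number of vertices of every graph in $\mathcal H$. Given a graph $G_0$, attach a pendant terminal $t_u$ to each vertex $u$, and then subdivide every edge $h$ times. Call the result $G$, and give all nonterminals weight 1. We call the vertices of $G_0$ *original*.

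Every induced subgraph of $G$ with at most $h$ vertices is a star tree forest. Hence $G\in\mathcal C$.

A vertex cover of $G_0$ is a separator of $G$. Conversely, in any separator, replace each subdividing vertex by an original end of its subdivided edge. This gives a vertex cover of $G_0$ that is no larger. So the two optima are equal, and solutions transfer in polynomial time. The hardness statement now follows from the theorem of Khot and Regev [13]: assuming UGC, vertex cover is NP-hard to approximate within any constant less than 2.

For the integrality gap, fix $\eta>0$. By Erdős [7], there is a graph $G_0$ on $n$ vertices with no cycle of length at most 5 and no stable set of more than $\eta n$ vertices. Every separator of $G$ then has weight at least $(1-\eta)n$. Set $x=1/2$ on the original vertices and $x=0$ elsewhere, so that $w^\top x=n/2$.

**Claim 1.** *We have $x\in R(G,T)$.*

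**Proof of Claim 1.** Every path between two terminals contains two original vertices, so (1) holds.

For (2), there are three cases.

- If $v$ is original, then $2x(v)=1$, and at least two of the three terminals are at distance at least 1/2.
- If $v$ subdivides a pendant edge, at least two of them are at distance at least 1.
- If $v$ subdivides an edge $uu'$ of $G_0$, then $t_u$ and $t_{u'}$ are at distance 1/2, and all other terminals are at distance at least 1.

Suppose that (3) fails, and use the notation of (4). By half-integrality, $\sum_i(A_i+D_i)\le q/2$. Comparing with the sum of the inequalities (4), we find that all $D_i$ are zero and all these inequalities are tight. Since $q$ is odd, $A_i=1/2$ for all $i$.

Write $t_i=t_{u_i}$. The walk from $t_i$ to $t_{i+1}$ through $v_i$ and $v_{i+1}$ then contains no original vertices except $u_i$ and $u_{i+1}$. So these two vertices are adjacent in $G_0$. We obtain a closed walk of length 3 or 5 in $G_0$, a contradiction. ◊

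The gap is thus at least $2(1-\eta)$ for every $\eta>0$. It is at most 2 by Lemma 2.2.1, applied with $\beta=1$ and $\theta$ uniform in $[0,1/2)$. ■

## 5. Conclusion

In this paper, we have determined the classes defined by finitely many forbidden induced subgraphs on which the relaxation (1)–(3) has integrality gap below 2. They are exactly those that exclude a star tree forest. Assuming UGC and P ≠ NP, they are also exactly those on which the MTVSP admits a polynomial-time approximation with a constant ratio below 2.

Some questions remain. The Ramsey arguments of Section 3 make $\varepsilon$ very small, and it would be interesting to know whether it can be taken inverse polynomial in the size of $H$. For claw-free graphs, one may ask whether the vertex version can be approximated as well as the edge version of Dahlhaus et al. [6]. Finally, the question raised in [15], of characterizing the graphs in which the known inequalities describe the polytope exactly, is not settled by these results.
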